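# Worst-Case Time–Energy Pareto Front of Split Learning with Delayed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split learning lets a wireless worker offload part of a neural network to an edge server. Yin, Chen and Tao shorten the resulting idle periods by training two minibatches at once and adapting the worker's CPU frequency, which delays the gradient by one step. In this paper, we determine how far such a scheme can be improved. We consider one worker with cubic power consumption and no frequency cap, one fixed-speed remote resource, interruptible tasks, and a long sequence of identical minibatches that each make at most $r$ round trips. With gradient delay $d$ and training time within a factor $1+\delta\le2$ of the minimum, the worst-case ratio of optimal to ideal computing energy is, up to absolute constants,

$$\min\left\{r^{1/((3/2)^d-1)},\ \delta^{-1/((3/2)^{d+1}-1)}\right\}.$$

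At the minimum time, a delay of $\log_{3/2}\log r+O_K(1)$ is necessary and sufficient to guarantee any fixed ratio $K>1$. Guaranteeing the ideal energy itself takes a delay between $\Omega(\log r/\log\log r)$ and $O(\log^4r)$. For the two-cut split of Yin, Chen and Tao, the worst-case ratio at the minimum time is unbounded for their scheme, exactly 4 for the best schedules of delay one, and 1 with delay two.

## I. Introduction

Split learning (SL) divides a neural network between a worker and a server [2]. If the worker keeps both its data and its labels, it must hold the first and the last layers. Each minibatch then visits the server twice, once in the forward pass and once in the backward pass. Every additional block kept on the worker, such as a private adapter, adds two more round trips.

While one side processes a minibatch, the other side waits. In their hybrid federated split learning (HFSL) framework, Yin, Chen and Tao [1] fill this wait with a second minibatch. They also adjust the worker's frequency in each stage so that both sides finish together. The cost is a gradient that is one step old. They then search for the Pareto front of training time and energy with this schedule held fixed.

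However, the schedule itself shapes the front. Power is convex in frequency, so the ideal worker computes at a constant frequency while the server never waits. A small delay leaves few minibatches to choose from, and the worker may have to rush to keep the server supplied. We ask how much energy this must cost, and how much delay removes the cost.

### A. Related Work

Pipelines with stale weights are used in PipeDream [3]. Qi *et al.* [4] relate the number of minibatches in progress to the lifespan of a repeated block, and design such blocks for passes of equal duration. For SL, recent work optimizes cut layers and pipeline depth [5], studies the complexity of the makespan of one batch over many clients [6], and computes energy–latency trade-offs over cuts and resources [7]. These works address different questions from the least energy over all schedules with a given delay.

The closest results come from shop scheduling. Our model is a preemptive cyclic job shop with two machines, one of which has speed scaling in the sense of [8]. For identical jobs, it is standard to keep the bottleneck busy by holding one job at every operation, which needs $O(r)$ jobs in progress. See [9], and see [10] for the trade-off between cycle time and flow time. For two machines, the method of [11], [12] finishes any set of jobs within the larger load plus a term proportional to the longest job. Applied to $d+1$ pieces of a minibatch, it gives a time overhead of $O(1/d)$ at constant frequency. We know of no earlier energy lower bound of the kind proved here, and no earlier guarantee that both machines can be fully used with $o(r)$ jobs in progress.

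Several ingredients are borrowed. Operations at widely separated scales appear in job shop lower bounds [13], and random offsets are a classical scheduling tool [14]. We also use the cycle lemma [15] and a dyadic variant of rainflow counting [16]. Lemma 3 below is from [11], [12].

### B. Contributions and Outline

All results hold in the model of Section II.

- We determine the worst-case Pareto front up to absolute constants, for every delay $d\ge1$, every $r$, and every time up to twice the minimum (Theorem 1). The lower bound allows preemption and full knowledge of the future. An explicit algorithm matches it.
- We determine, up to an additive constant, the delay that guarantees minimum time with a fixed energy ratio $K>1$ (Theorem 2).
- We show that no fixed delay attains the ideal front for all $r$, while a polylogarithmic delay always does (Theorem 3). These two bounds do not match.
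- We find the exact worst case for delay one at the minimum time, and show that delay two attains the ideal front for the split of [1] (Theorem 4).

Section II gives the model, Section III the bounds, and Section IV the algorithms. Section V treats the split of [1], and Section VI concludes. Proofs are in the appendices.

## II. System Model

We consider the local iterations of one worker whose cuts, bandwidth and server frequency have been fixed.

### A. Model Splitting with Multiple Round Trips

A *profile with $r$ round trips* is a sequence of positive numbers

$$(a_1,b_1,a_2,\dots,b_r,a_{r+1}).$$

Here $a_i$ is the work of a worker task. The number $b_i$ is the duration of a remote task, which consists of an upload, a server computation and a download. We choose units so that $\sum_i a_i=\sum_i b_i=1$. No relation between forward and backward costs is imposed. The split of [1] has $r=2$.

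Lay the tasks in order on $[0,2]$ and repeat them with period 2. Let $A(x)$ and $B(x)$ be the cumulative worker and remote work from position 0 to position $x$. We call $B(x)$ the *remote coordinate* of $x$. On the circle $\mathbb R/2\mathbb Z$, the tasks $a_{r+1}$ and $a_1$ merge, which leaves $r$ worker tasks.

### B. Parallel Computing with Delayed Gradients

**Assumption 1** (Identical minibatches). Every minibatch executes the same profile in order.

**Assumption 2** (One remote resource). As in the stages of [1], the upload, the server and the download together act as one resource of unit capacity.

**Assumption 3** (Flexible execution). Tasks may be interrupted or time-shared at no cost, and the worker's frequency has no cap.

A *schedule* for $N$ minibatches consists of nondecreasing Lipschitz functions $X_n:[0,T_N]\to[0,2]$, each running from 0 to 2, with $\frac{d}{dt}\sum_nB(X_n)\le1$ almost everywhere. It has *delay $d$* if

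$$X_n(t)>0\quad\Longrightarrow\quad X_{n'}(t)=2\ \text{ for all } n'\le n-d-1. \tag{1}$$

This is the data dependency of the update $w^n=w^{n-1}-\eta\nabla F(w^{n-1-d})$. The scheme of [1] has $d=1$. If minibatches are divided into micro-batches, $d+1$ should be read as the number of micro-batches in progress.

### C. Time and Energy Consumption

The worker's frequency is $s=\frac{d}{dt}\sum_nA(X_n)$. With the cubic power law of [1], its computing energy is

$$E_N=\int_0^{T_N}s(t)^3\,dt.$$

Transmission energy does not depend on the schedule and is omitted. For every set $U$ of times, Hölder's inequality gives

$$\Big(\int_Us\Big)^3\le E_N\,|U|^2. \tag{2}$$

A pair $(T,E)$ is *achievable with delay $d$* if there are schedules of delay $d$ with $T_N\le TN+o(N)$ and $E_N\le EN+o(N)$ as $N\to\infty$. Every achievable pair has $T\ge1$, and (2) gives $E\ge T^{-2}$. We call the curve $E=T^{-2}$, $T\geq1$, the *ideal front*. If $(1,1)$ is achievable, uniform slowing achieves the whole ideal front.

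### D. Problem Formulation

The worst-case Pareto front is

$$\mathcal E_{d,r}(T)=\sup\ \inf\{E:(T,E)\text{ is achievable with delay }d\},$$

where the supremum is over profiles with at most $r$ round trips. For $K\ge1$, let $d_K(r)$ be the least $d\ge1$ with $\mathcal E_{d,r}(1)\le K$. We write $\beta=3/2$ throughout.

## III. Analysis of the Pareto Front

### A. Hard Profiles

Fix $d\ge1$ and put $m=d+1$. Take positive integers $n_0=1,n_1,\dots,n_d$, and positive numbers $\mu_0,\dots,\mu_d$ with sum less than 1. Define a profile as follows.

- The first worker task has *level* 0 and work $\mu_0$.
- For $1\le j\le d$, there are $n_j$ worker tasks of level $j$, each with work $\mu_j/n_j$. Their remote coordinates are $(i+\omega_j)/n_j$ for $0\le i<n_j$. The offsets $\omega_j\in(0,1)$ are chosen to make all coordinates distinct.
- The last worker task takes the remaining work.

This profile has $\sum_{j=0}^dn_j$ round trips. Put $\xi_j=m^j/n_j$ for $j\le d$, and $\xi_{d+1}=0$.

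**Lemma 1.** *For every schedule of $N$ minibatches of this profile with delay $d$, there are $j\in\{0,\dots,d\}$ and a set $U$ of times such that*

$$\int_Us\ \ge\ \mu_j\xi_jN,\qquad |U|\ \le\ T_N-N+2\xi_{j+1}N.$$

*Proof:* See Appendix A. ∎

While one minibatch is in a task of level $j$, the others must keep the remote resource busy. Unless the worker hurries, they run into tasks of level $j+1$. After $d+1$ levels, all minibatches in progress are on the worker.

### B. Analysis of Energy and Delay Bounds

**Theorem 1.** *Let $d,r\ge1$ and $0\le\delta\le1$. Put*

$$Q=\min\left\{r^{1/(\beta^d-1)},\ \delta^{-1/(\beta^{d+1}-1)}\right\},$$

*where the second term is infinite for $\delta=0$. Under Assumptions 1–3,*

$$2^{-17}Q\ \le\ \mathcal E_{d,r}(1+\delta)\ \le\ 2^{12}Q.$$

**Theorem 2.** *Under Assumptions 1–3, for every fixed $K>1$ and all $r\ge2$,*

$$d_K(r)=\log_{3/2}\log_2r+O_K(1).$$

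**Theorem 3.** *Under Assumptions 1–3, as $r\to\infty$,*

$$\Big(\frac12-o(1)\Big)\frac{\ln r}{\ln\ln r}\ \le\ d_1(r)\ \le\ O(\log^4r).$$

*Proof of Theorems 1–3:* See Appendix D. ∎

### C. Discussion

At the minimum time, delays 1, 2, 3 and 4 give worst-case energies of order $r^2$, $r^{4/5}$, $r^{8/19}$ and $r^{16/65}$. The base $3/2$ comes from the cubic law: by (2), work $W$ done with energy $E$ takes time at least $W^{3/2}/\sqrt E$. Theorems 2 and 3 show that the exact ideal needs exponentially more delay than any fixed approximation of it.

The lower bounds remain valid if a frequency cap is imposed or preemption is forbidden, since these restrictions only remove schedules. The schedule behind the upper bound of Theorem 3 has constant frequency 1, so it respects every cap under which $T=1$ is possible.

## IV. Scheduling Algorithms

### A. Preliminary

*1) Periodic schedules.* It is enough to move $m$ points around the circle.

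**Lemma 2.** *Let $x_1,\dots,x_m:[0,P]\to\mathbb R$ be nondecreasing and Lipschitz, with $\frac d{dt}\sum_iB(x_i)\le1$. Suppose that their positions modulo 2 form the same multiset at times 0 and $P$, and that $\sum_i(x_i(P)-x_i(0))=2q>0$. Put $s=\frac d{dt}\sum_iA(x_i)$. Then $(P/q,\ \|s\|_3^3/q)$ is achievable with delay $m-1$.*

In particular, we may cut the circle into $m$ arcs and treat them as independent jobs. This is the case $q=1$.

*2) Two-machine scheduling.* We use the following known bound.

**Lemma 3** ([11], [12]). *Consider finitely many jobs, each a finite chain of interruptible tasks on two machines. If each machine has load at most $L$ and each job has total processing time at most $\ell$, then all jobs can finish by time $L+\ell$.*

*Proof of Lemmas 2 and 3:* See Appendix B. ∎

### B. Nested Relay Algorithm

We cut the circle into arcs whose sizes decrease very quickly. The smaller arcs keep the remote resource busy whenever a larger arc is on the worker. For $Q\ge1$, define

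$$\lambda_j=8^{-j}Q^{1-\beta^j},\qquad\text{so that}\qquad \lambda_j/\lambda_{j+1}^{2/3}=2^{2-j}Q^{1/3}. \tag{3}$$

**Algorithm 1** (Nested relay). The inputs are $Q\geq1$, $\delta\ge0$, and integers $0\le j_0\le j_1$ with $j_1\ge1$.

1. For each worker task on the circle, place a mass equal to its work plus $1/r$ at its remote coordinate. Call the resulting 1-periodic measure $\nu$.
2. Choose $y_0$ such that $\nu((y_0,y_0+t])\le2t$ for all $t>0$.
3. Put $\rho_j=\lambda_j$ for $j\le j_1$ and $\rho_{j_1+1}=0$. For $j_0\le j\le j_1$, let $I_j$ be the arc $\{x:y_0+\rho_{j+1}<B(x)\le y_0+\rho_j\}$, and let $W_j$ be its worker work.
4. Begin with an empty schedule of length $\delta$.
5. For $j=j_1,j_1-1,\dots,j_0$, form a new schedule as follows. Traverse $I_j$ without pause, at remote rate 1 and worker rate $W_j/(\rho_{j+1}+\delta)$. Run the previous schedule during the worker phases of $I_j$, and suspend it at other times. If $W_j=0$, run it after $I_j$ instead.

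**Lemma 4.** *Suppose that $Q^{\beta^{j_1}-1}\ge r$ or $\delta\ge Q^{1-\beta^{j_1+1}}$. Then Algorithm 1 is well defined and traverses its arcs in time $\lambda_{j_0}+\delta$, with $\|s\|_3\le2^{4-j_0}Q^{1/3}$.*

*Proof:* See Appendix B. ∎

### C. Scheduling at Constant Frequency

Let $h=A-B$. This function is 2-periodic, with slope $+1$ on worker tasks and $-1$ on remote tasks. The two resources work at equal rates exactly when $\sum_ih(x_i)$ is constant.

**Lemma 5.** *Let $r\ge2$. For every profile with at most $r$ round trips, there are $m=O(\log^4r)$ continuous, strictly increasing functions $x_i$ on an interval $[0,Z]$ such that $x_i(Z)=x_i(0)+2$ and $\sum_ih(x_i(t))$ is constant.*

*Proof:* See Appendix C. ∎

The proof splits $h$ into $O(\log r)$ layers. Random offsets balance every layer approximately. One control parameter per layer then removes the remaining error exactly.

## V. Results for the Two-Cut Split

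For $r=2$, write $a=a_1+a_3$ and $c=a_2$. When its frequency cap is inactive, the four-stage scheme of [1] pairs each of $a,c$ with each of $b_1,b_2$ once per two minibatches. It therefore has $T=1$ and

$$E=\tfrac12(a^3+c^3)(b_1^{-2}+b_2^{-2}). \tag{4}$$

**Theorem 4.** *Under Assumptions 1–3, the following hold.*

1. *Every profile achieves $(1,(\max_ib_i)^{-2})$ with delay one, and $\mathcal E_{1,r}(1)=r^2$ for every $r\ge1$.*
2. *Every profile with two round trips achieves the whole ideal front with delay two.*

*Proof:* See Appendix E. ∎

The table compares the energies at $T=1$. Its last column evaluates them for $a=0.9$, $c=0.1$, $b_1=1/3$ and $b_2=2/3$.

| Schedule | Delay | Energy | Supremum over profiles | Example |
|---|---|---|---|---|
| Four-stage scheme [1] | 1 | (4) | $\infty$ | 4.11 |
| Theorem 4, part 1 | 1 | $\max(b_1,b_2)^{-2}$ | 4 | 2.25 |
| Theorem 4, part 2 | 2 | 1 | 1 | 1 |

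The energy (4) diverges as the two remote durations become unbalanced. The second schedule is optimal for delay one only in the worst case, and (4) is smaller on nearly symmetric profiles. The third schedule is optimal for every profile and needs no preemption.

## VI. Conclusion

In this paper, we bounded what any rescheduling of a split worker can achieve with a given gradient delay. We determined the worst-case time–energy front up to absolute constants. A doubly logarithmic delay comes arbitrarily close to the ideal front, and attaining that front takes a polylogarithmic delay. For the split used in HFSL, one more step of delay removes the whole loss.

The exact order of $d_1(r)$ remains open. We also did not study overlap among the uplink, the server and the downlink, or the effect of a larger delay on convergence.

## Appendix A: Proof of Lemma 1

Group the minibatches into $m$ *lanes* by their index modulo $m$. By (1), each lane processes its minibatches one after another. The sum of their positions is thus a continuous, nondecreasing position in the periodic profile. Each occurrence of a task has an open time interval during which its lane is strictly inside it.

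Consider a family of $m^jN$ occurrences of level $j$, and let $U$ be the union of their intervals. Call the family *nested* if, at every time in $U$ and for every $i\le j$, some lane is inside a task of level $i$. The $N$ occurrences of level 0 form a nested family. Take the largest $j\le d$ for which a nested family exists, and fix such a family.

All its tasks are executed within $U$, so

$$\int_Us\ge m^jN\mu_j/n_j=\mu_j\xi_jN.$$

Let $R$ be the remote work done in $U$. At most $T_N-|U|$ remote work is done outside $U$, so $|U|\le T_N-N+R$. It remains to show that $R\le2\xi_{j+1}N$.

If $j=d$, all $m$ lanes are inside worker tasks throughout $U$. Hence $R=0$.

Let $j<d$. The set $U$ has at most $m^jN$ components. Suppose that a lane advances from remote coordinate $y$ to $y'$ during one component. The tasks of level $j+1$ lie on a lattice of spacing $1/n_{j+1}$. At least $n_{j+1}(y'-y)-1$ of them therefore lie strictly between $y$ and $y'$, and their time intervals are contained in the component.

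Summing over lanes and components, $U$ contains the intervals of at least $n_{j+1}R-m^{j+1}N$ occurrences of level $j+1$. Any $m^{j+1}N$ of these would form a nested family. By the maximality of $j$, we get $n_{j+1}R<2m^{j+1}N$, as required. ∎

## Appendix B: Proofs of Lemmas 2–4

*Lemma 2.* Repeat the motion for all $t\in\mathbb R$, relabeling the paths and shifting them by even integers so that they join continuously. The multiset $\{x_i(t)+2k:1\le i\le m,\ k\in\mathbb Z\}$ is then $P$-periodic. List it in nonincreasing order as $(Y_n(t))_{n\in\mathbb Z}$, indexed so that $\sum_{n=1}^mY_n=\sum_ix_i$.

Locally, each $Y_n$ is an order statistic of finitely many paths, so it is nondecreasing and Lipschitz. Moreover,

$$Y_{n+m}=Y_n-2,\qquad Y_{n+q}(t+P)=Y_n(t).$$

Let $X_n$ be $Y_n$ clipped to $[0,2]$. The first identity gives (1) with $d=m-1$. Each $x_i$ has exactly one translate in $[0,2)$, so the $X_n$ have the same total work rates as the $x_i$. By the second identity, minibatches $1,\dots,N$ are processed in a window of length $NP/q+O(1)$. Discarding the other minibatches only lowers the rates. ∎

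*Lemma 3.* Let job $i$ need time $\alpha_i$ on the first machine and $\gamma_i$ on the second. Number the jobs so that those with $\alpha_i\le\gamma_i$ come first. The first machine always serves its lowest-numbered available job, and the second serves its highest-numbered one. Job $i$ then finishes by

$$\sum_{l<i}\alpha_l+\sum_{l>i}\gamma_l+\alpha_i+\gamma_i.$$

The two sums total at most $\sum_l\gamma_l$ if $\alpha_i\le\gamma_i$, and at most $\sum_l\alpha_l$ otherwise. ∎

*Lemma 4.* The measure $\nu$ has mass $M\le2$ per period. Its right-continuous distribution function minus $My$ is periodic and upper semicontinuous. Any maximizer $y_0$ satisfies Step 2. It follows that $W_j\le2\lambda_j$.

If $Q^{\beta^{j_1}-1}\ge r$, then $2\lambda_{j_1}<1/r$. Every atom of $\nu$ has mass above $1/r$, so $W_{j_1}=0$. Otherwise the hypothesis gives $\delta\ge\lambda_{j_1+1}$. In both cases, $\rho_{j+1}+\delta\ge\lambda_{j+1}$ whenever $W_j>0$.

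By downward induction, the schedule built at index $j$ has length $\rho_j+\delta$. Indeed, the remote phases of $I_j$ last $\rho_j-\rho_{j+1}$. When $W_j>0$, its worker phases last exactly as long as the previous schedule. The remote capacity is respected because the previous schedule is suspended during the remote phases of $I_j$.

By (3), an arc with $W_j>0$ contributes a frequency of $L^3$ norm

$$W_j(\rho_{j+1}+\delta)^{-2/3}\le2^{3-j}Q^{1/3}.$$

Suspensions do not change this norm. Minkowski's inequality and summation over $j\ge j_0$ complete the proof. ∎

## Appendix C: Proof of Lemma 5

**Step 1: Layers.** Shift $x$ and $h$ and rescale both by the same factor, so that $\min h=h(0)=0$ and $\max h=1$. The slopes remain $\pm1$, and there are at most $2r$ turning points per period. Put $J=\lceil\log_2(2r)\rceil$ and $D=J+1$.

A *tent of size $\ell$* is an interval on which $h$ moves monotonically by $\ell$ and then monotonically back. We delete a tent by removing it and gluing its ends. This does not increase the number of turning points.

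First suppose that some turning point has a height outside the grid $2^{-J}\mathbb Z$. Delete the largest tent centered there whose interior contains no other turning point and no point of grid height. Either its ends have grid height, or one end is another off-grid turning point. In both cases the number of off-grid turning points decreases. Repeat until none remain, and give these tents the label $*$. There are at most $2r$ of them, and their total length is at most $4r2^{-J}\le2$.

Next take $j=J,\dots,1$ in turn. All turning heights lie in $2^{-j}\mathbb Z$. The points with heights in $2^{1-j}\mathbb Z$ cut the circle into blocks, each of which is monotone or a tent of size $2^{-j}$. Delete these tents and label them $j$. All turning heights now lie in $2^{1-j}\mathbb Z$.

No point of height 0 or 1 is ever interior to a deleted tent. What remains is therefore a nonempty sequence of tents of size 1 starting at height 0, which we label 0.

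Let $k_j\le2r$ be the number of tents with label $j$. From now on, $j$ ranges over the at most $D$ numerical labels with $k_j\ge1$. Let $\Omega_j$ and $\Omega_*$ be the sets of original points that belong to tents with the respective labels. They partition the period up to finitely many points. Define

$$g_j(x)=2^j\int_0^xh'\,\mathbf 1_{\Omega_j},\qquad g_*(x)=\int_0^xh'\,\mathbf 1_{\Omega_*}.$$

These functions are periodic and bounded by 1 in absolute value. They have the following property.

> **(P)** On the points of a tent with label $j$, every $g_k$ with $k\ne j$, including $g_*$, is constant.

To see this, note that the convex hull of a tent in the original period consists of that tent and of whole tents deleted earlier. If label $k$ is treated after $j$, this hull misses $\Omega_k$, so $g_k$ is constant on it. If $k$ is treated before $j$, the points of the tent lie outside the hulls of label $k$, and there $g_k=0$.

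**Step 2: Controls.** Introduce a new coordinate $\theta$ on the circle. With $\tau_j=1/(2k_j)\in[1/(4r),1/2]$, set

$$d\theta=\tau_j|dg_j|\ \text{ on }\Omega_j,\qquad d\theta=\tau_0|dg_*|\ \text{ on }\Omega_*.$$

Each $\Omega_j$ now has measure 1, and $\Omega_*$ has measure at most 1. The new period $Z$ thus satisfies $1\le Z\le D+1$. All functions below are regarded as functions of $\theta$.

Put $f_0=g_0+g_*$, and $f_j=g_j$ for $j\ge1$. Then

$$h=\sum_j2^{-j}f_j,\qquad |f_j|\le2,\qquad \sum_j\tau_j|f_j'|=1\ \text{ a.e.} \tag{5}$$

Define $\phi_j$ by $\phi_j(0)=0$ and the following derivative. On each tent with label $j$, let $\phi_j'=1/\tau_j$ where $g_j$ is above the midpoint of its range on that tent, and $\phi_j'=-1/\tau_j$ where it is below. Let $\phi_j'=0$ outside $\Omega_j$.

Each monotone half of a tent has measure $\tau_j$, divided equally between the two signs. Hence $\phi_j$ is periodic and $|\phi_j|\le1/2$. Furthermore,

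$$\int_0^Zf_k\phi_j'\,d\theta=\begin{cases}1/(4\tau_j),&k=j,\\0,&k\ne j.\end{cases} \tag{6}$$

The case $k\ne j$ follows from (P). For $k=j$, each of the $k_j$ tents contributes $2\int_0^1y\,\mathrm{sgn}(y-\frac12)\,dy=\frac12$.

For $z$ in the box $\mathcal Z=\prod_j[-\tau_j/2,\tau_j/2]$, define

$$\Theta_z(\theta)=\theta+\sum_jz_j\phi_j(\theta),\qquad \Psi_z=\Theta_z^{-1}.$$

At most one $\phi_j'$ is nonzero at a time, so $\Theta_z'\in[1/2,3/2]$. Consequently $\Psi_z(u+Z)=\Psi_z(u)+Z$ and

$$|\Psi_z(u)-\Psi_{z'}(u')|\le2|u-u'|+\|z-z'\|_1. \tag{7}$$

Define the vector $V(u,z)$ by

$$V_j(u,z)=4\tau_j\Big(Zf_j(\Psi_z(u))-\int_0^Zf_j\Big).$$

All $f_j$ and $\phi_j$ are affine between $O(rD)$ *breakpoints* per period, namely the ends, tips and mid-height points of the tents. If $\theta=\Psi_z(u)$ is not a breakpoint, then

$$\partial_uV_j=\frac{4Z\tau_jf_j'(\theta)}{\Theta_z'(\theta)},\qquad \partial_{z_k}V_j=-\phi_k(\theta)\,\partial_uV_j. \tag{8}$$

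By (5), each partial derivative of $V$ has $\ell_1$ norm at most $8Z$.

Let $u$ be uniform on $[0,Z)$. Substitute $u=\Theta_z(\theta)$ and use (6), with an integration by parts for the last identity. This gives

$$\mathbb EV=z,\qquad \mathbb E\,\partial_uV=0,\qquad \mathbb E\,\partial_{z_k}V=e_k, \tag{9}$$

where $e_k$ is the $k$th unit vector.

**Step 3: Random offsets.** For offsets $u_1,\dots,u_m$, put

$$G(t,z)=\frac1m\sum_{i=1}^mV(u_i+t,z)-z.$$

We claim that some $m=O(D^4)$ offsets give, throughout $\mathbb R\times\mathcal Z$,

$$|G_j(t,z)|\le\frac{\tau_j}2,\qquad \|G(t,z)-G(t',z')\|_1\le\frac{|t-t'|+\|z-z'\|_1}2. \tag{10}$$

Consider the test functions $V_j/\tau_j$ and $\langle\sigma,\partial V\rangle$, where $\sigma$ is a sign vector and $\partial$ is one of the partial derivatives in (8). There are $2^{O(D)}$ of them, each bounded by $16Z$. As functions of $(\theta,z)$, they are $O(rD)$-Lipschitz while $\theta$ stays between two consecutive breakpoints, because $1/\tau_j\le4r$.

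Take an $\varepsilon$-net of $[0,Z]\times\mathcal Z$ in the $\ell_1$ norm, with $\varepsilon=c_0/(rD^2)$ for a small absolute constant $c_0$. It has $(rD)^{O(D)}=2^{O(D^2)}$ points. Call $u$ *exceptional* for a net point $(\bar t,\bar z)$ if $\Psi_{\bar z}(u+\bar t)$ is within $2\varepsilon$ of a breakpoint. This event has probability $O(rD\varepsilon)$.

Now move from $(\bar t,\bar z)$ to a point $(t,z)$ within distance $\varepsilon$. By (7), a test function evaluated at $(u+t,z)$ changes by $O(rD\varepsilon)$ if $u$ is not exceptional. It changes by at most $32Z$ otherwise. Choose $c_0$ so that the first change is at most $1/20$ and $32Z\Pr(u\text{ is exceptional})\le1/20$.

Draw the offsets independently and uniformly. At each net point, consider the test functions and $32Z$ times the indicator of being exceptional. These are $2^{O(D^2)}$ variables in total, each bounded by $O(D)$. By Hoeffding's inequality, each empirical mean differs from its expectation by more than $1/10$ with probability at most $2e^{-\Omega(m/D^2)}$. For a suitable $m=O(D^4)$, there are offsets for which no such deviation occurs.

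Fix these offsets. In passing from a net point to $(t,z)$, the empirical mean of a test function changes by at most $1/20+1/20+1/10=1/5$. Its expectation changes by at most $1/10$. The deviation at $(t,z)$ is therefore at most $2/5$. By periodicity, this holds for all real $t$.

Together with (9), this proves the first part of (10). It also gives $\|\partial G\|_1\le1/2$ for each partial derivative whenever no $\Psi_z(u_i+t)$ is a breakpoint. The excluded points $(t,z)$ form a locally finite union of hyperplanes. Since $G$ is Lipschitz on the convex set $\mathbb R\times\mathcal Z$, the second part of (10) follows.

**Step 4: Exact balance.** By (10), the map $z\mapsto-G(t,z)$ is a contraction of $\mathcal Z$ into itself. Its unique fixed point $z(t)$ is $Z$-periodic and satisfies $\|z(t)-z(t')\|_1\le|t-t'|$. Define

$$\theta_i(t)=\Psi_{z(t)}(u_i+t).$$

These paths are continuous, and $\theta_i(t+Z)=\theta_i(t)+Z$. For $t'>t$, the bound $|\phi_j|\le1/2$ gives

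$$\Theta_{z(t')}(\theta_i(t))\le u_i+t+\tfrac12(t'-t)<u_i+t'.$$

Hence $\theta_i(t')>\theta_i(t)$.

The fixed-point equation says that $\sum_iV(u_i+t,z(t))=0$. Thus $\sum_if_j(\theta_i(t))$ is constant for every $j$, and by (5) so is $\sum_ih(\theta_i(t))$. Returning to the original coordinate proves the lemma. ∎

## Appendix D: Proofs of Theorems 1–3

*Theorem 1, upper bound.* Apply Lemma 4 with $j_0=0$ and $j_1=d$. Its hypothesis holds by the definition of $Q$. The $d+1$ arcs cover the circle and are traversed in time $1+\delta$ with $\|s\|_3^3\le2^{12}Q$. Now apply Lemma 2.

*Theorem 1, lower bound.* If $Q<128$, the bound follows from $E\ge(1+\delta)^{-2}\ge1/4$. Otherwise put

$$S=Q/2,\qquad \zeta_j=8^jS^{1-\beta^j},\qquad n_j=\lceil m^j/\zeta_j\rceil,\qquad \mu_j=2^{-j-1}.$$

We have $\zeta_0=1$ and $\zeta_{j+1}/\zeta_j=8S^{-\beta^j/2}\le1$. Hence $\zeta_j/2\le\xi_j\le\zeta_j$ for $j\le d$. The number of round trips of the hard profile is

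$$\sum_{j=0}^dn_j\le\frac{4m^d}{\zeta_d}=4(m/8)^dS^{\beta^d-1}\le Q^{\beta^d-1}\le r.$$

Here we used $4(m/8)^d\le2^{\beta^d-1}$. For $d\le5$, the left side is at most 1. For $d\ge6$, its binary logarithm is at most $2+d(d+1)/8$, which is at most $\beta^d-1$ by induction from $d=6$.

Since $\delta\le Q^{1-\beta^{d+1}}\le\zeta_{d+1}$, we have $\delta+2\xi_{j+1}\le3\zeta_{j+1}$ for all $j\le d$. Also, $\zeta_j^3/\zeta_{j+1}^2=8^{j-2}S$. If $(1+\delta,E)$ is achievable, Lemma 1 and (2) therefore give

$$E\ge\min_{0\le j\le d}\frac{(\mu_j\zeta_j/2)^3}{(3\zeta_{j+1})^2}=\frac{S}{9\cdot8^4}\ge2^{-17}Q.\qquad∎$$

*Theorem 2.* If $\mathcal E_{d,r}(1)\le K$, Theorem 1 gives $\beta^d-1\ge\log_2r/\log_2(2^{17}K)$. This is the lower bound.

For the upper bound, fix $j_0\ge1$ and apply Lemma 4 with

$$Q=2,\qquad\delta=0,\qquad j_1=\max\{j_0,\lceil\log_\beta\log_2(2r)\rceil\}.$$

This gives a relay schedule of length $\lambda=\lambda_{j_0}\le8^{-j_0}$ with $\|s\|_3\le2^{5-j_0}$. The rest of the circle has remote work $1-\lambda$ and worker work at most 1. Cut it into $\lceil2/\lambda\rceil$ arcs of length at most $\lambda$, and process them at worker frequency $1/(1-\lambda)$. Both loads are at most $1-\lambda$, so Lemma 3 finishes these arcs by time 1.

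The remote resource is free for a total time $\lambda$ in $[0,1]$. Run the relay schedule during that time. The whole circle is then traversed in time 1, with

$$\|s\|_3\le(1-\lambda)^{-1}+2^{5-j_0}.$$

Choose $j_0$, depending only on $K$, so that this is at most $K^{1/3}$. The total number of arcs is $\log_\beta\log_2r+O_K(1)$, and Lemma 2 applies. ∎

*Theorem 3, upper bound.* Take the paths of Lemma 5 and use $\frac12\sum_ix_i$ as the new time variable. Each path becomes 2-Lipschitz. The two work rates sum to 2, and they are equal because $\sum_ih(x_i)$ is constant. Lemma 2 with $P=q=m$ shows that $(1,1)$ is achievable.

*Theorem 3, lower bound.* Take the hard profile with $m=d+1$, $\mu_j=1/(m+1)$ and $n_j=(2m)^{2j}$. It has at most $2(2m)^{2d}$ round trips, and $\xi_j=(4m)^{-j}$ for $j\le d$. Since $m\ge2$,

$$\gamma:=\min_{0\le j\le d}(\mu_j\xi_j-2\xi_{j+1})>0.$$

Suppose that $(1,E)$ is achievable. For $s\ge0$ we have $s^3-3s+2=(s-1)^2(s+2)\ge2(s-1)^2$. Integration gives

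$$\int(s-1)^2\le\tfrac12(E_N-3N+2T_N)\le\tfrac12(E-1)N+o(N).$$

Lemma 1 gives $\int|s-1|\ge\int_Us-|U|\ge\gamma N-o(N)$. The Cauchy–Schwarz inequality then yields $E\ge1+2\gamma^2$. Thus $\mathcal E_{d,r}(1)=1$ forces $r<2(2d+2)^{2d}$, which implies the stated bound. ∎

## Appendix E: Proof of Theorem 4

*Part 1, upper bound.* Let $b=\max_ib_i\ge1/r$. Use a longest remote task as one arc and the rest of the circle as the other. Traverse the second arc at worker frequency $1/b$, and serve the first during its worker phases. This takes time 1 and energy $b^{-2}\le r^2$, so Lemma 2 applies.

*Part 1, lower bound.* Take $b_i=1/r$ for all $i$ and $a_1=1-\varepsilon$, and divide the work $\varepsilon$ equally among the other worker tasks. Suppose that $(1,E)$ is achievable with delay one, and use the two lanes of Appendix A.

Both lanes are simultaneously inside worker tasks for a total time of at most $T_N-N=o(N)$. By (2), the work done at these times is $o(N)$. For each occurrence $I$ of the task $a_1$, let $c_I$ count the worker tasks that the other lane executes entirely within the interval of $I$. No occurrence is counted twice, and each has work at least $\min_ia_i>0$. Hence $\sum_Ic_I=o(N)$.

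The remote work done during $I$ is at most $(c_I+1)/r$. The union $U$ of these $N$ intervals therefore satisfies

$$|U|\le T_N-N+\sum_I\frac{c_I+1}r=\frac Nr+o(N).$$

The worker does work at least $(1-\varepsilon)N$ in $U$, so (2) gives $E\ge(1-\varepsilon)^3r^2$. Let $\varepsilon\to0$.

*Part 2.* The cyclic order of the tasks is $a,b_1,c,b_2$, with $a+c=b_1+b_2=1$. Either $b_2\le c$ or $b_1\le a$. After a rotation by two tasks, we may assume $b_2\le c$.

Use the three arcs $(b_1)$, $(c)$ and $(b_2,a)$. At frequency 1, the worker executes $c$ and then $a$. The remote resource executes $b_2$ and then $b_1$. The only precedence constraint is that $b_2$ ends before $a$ starts, and it holds because $b_2\le c$. By Lemma 2, the pair $(1,1)$ is achievable with delay two, and hence so is the whole ideal front. ∎
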